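# Necessary and Sufficient Conditions for the Identification of Rank-Dependent Peer Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herstad, Houndetoungan and Shin identify a model of rank-dependent peer effects by assuming a rank condition on expected equilibrium outcomes. We determine when that condition holds. Under primitive assumptions on covariates and errors, and on arbitrary directed networks, it fails in exactly two explicit cases. Even then only one dimension is lost, and all differences between the effects of differently ranked peers remain identified. Friends of friends are neither necessary nor sufficient for identification. With discrete covariates, including binary ones, the same characterization holds for an open and dense set of error distributions. It cannot hold for all of them.

## 1 Introduction

A student may respond differently to her weakest friend, her typical friend and her strongest friend. Herstad, Houndetoungan and Shin (2026), henceforth HHS, capture this by giving each order statistic of peer outcomes its own coefficient. With up to ten friends, their model has 55 endogenous regressors. The linear-in-means (LiM) model has one, and even that one may be collinear with the exogenous variables (Manski, 1993). It is therefore important to know which networks can separate so many effects.

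The identification theorem of HHS (their Theorem 1) assumes that the conditional expectations of the regressors are linearly independent. These expectations are equilibrium objects with no closed form. HHS support the assumption informally, by appeal to friends of friends who are not friends, and they leave open the problem of deriving it from primitives.

Our first contribution is to replace the assumption with a necessary and sufficient condition on the network and the parameters. We require one continuous covariate. Either it has full support, or the errors are independent of the covariates and have a Gaussian component. Identification then fails in only two cases. In the first, the endogenous and contextual effects that pass through each individual's friends cancel exactly. In the second, everyone belongs to a complete group, rank plays no role, and an explicit proportionality holds across group sizes. In both cases the identified set is a line segment along which the differences between rank coefficients are constant. Whether peer effects are monotonic in rank is thus identified on every network.

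Our second contribution concerns discrete covariates and general errors. We show that mean independence and a condition on the network cannot by themselves guarantee identification. We then show that our characterization holds for generic error distributions, even with binary covariates. Both sets of sufficient conditions extend to network fixed effects.

The closest precedent is Bramoullé, Djebbari and Fortin (2009), who characterize identification in the LiM model through linear independence of $I$, $G$ and $G^2$, where $G$ is the row-normalized adjacency matrix. Lee (2007) uses variation in group size. Houndetoungan (2026) derives a rank condition from friends of friends in a count data model, where the endogenous regressors are averages of expected peer outcomes. Nonlinear peer aggregates appear in Tao and Lee (2014) and Boucher et al. (2024). For quantiles, Houndetoungan (2025) assumes instrument relevance, and Wang et al. (2026) study local identification with one unknown quantile level and no contextual effects. Tchuente (2026) builds instruments from the Jacobian of a general aggregate. To our knowledge, no necessary and sufficient primitive condition was available for the rank-dependent model.

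We borrow three ideas. That nonlinearity can overcome the reflection problem is due to Brock and Durlauf (2001); see also Blume et al. (2011). Our use of large covariate values follows Chamberlain (1986). The expansion of rank-weighted sums in minima is the Möbius representation of the Choquet integral (Chateauneuf and Jaffray, 1989). The new step is a rigidity property of directed networks, given in Lemmas 2 and 3.

Section 2 sets out the model, Section 3 gives the results, and Section 4 concludes. Proofs are in the Appendix.

## 2 Model

We observe independent and identically distributed networks of bounded size, and we drop the network index. A network has $n$ members and a binary, possibly asymmetric, adjacency matrix $A$ with zero diagonal. Let $N_i$ be the set of friends of $i$ and $d_i=|N_i|$. We call $i$ *isolated* if $d_i=0$. The matrix $G$ has entries $g_{ij}=1/d_i$ for $j\in N_i$ and zero otherwise.

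Let $\mathcal A$ be the set of adjacency matrices with positive probability. Let $\mathcal D\neq\emptyset$ be the set of positive degrees that occur in them, and let $\bar d=\max\mathcal D$.

For $y\in\mathbb R^n$, let $\tilde y_{i,1}\le\dots\le\tilde y_{i,d_i}$ be the ordered outcomes of the friends of $i$. For an array $b=(b_{k,d})_{d\in\mathcal D,\,k\le d}$, define
$$
F_b(y)_i=\sum_{k=1}^{d_i}b_{k,d_i}\,\tilde y_{i,k}.
$$
The model of HHS is
$$
y=F_\beta(y)+X\gamma+GX\delta+\varepsilon=W\theta+\varepsilon,\qquad \theta=(\beta,\gamma,\delta). \tag{1}
$$
Here $X$ is an $n\times l$ covariate matrix with columns $x^1,\dots,x^l$, and $W$ collects all regressors. Both $X$ and $\varepsilon$ have finite second moments.

The total peer effect at degree $d$ is $B_d=\sum_k\beta_{k,d}$. An array $b$ is *flat* if $b_{k,d}$ does not depend on $k$. The flat array $\iota_{k,d}=1/d$ gives $F_\iota(y)=Gy$.

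### 2.1 Equilibrium and the Rank Condition

We maintain the first two assumptions of HHS. As they do, we write $\mathbb E_g[\cdot]=\mathbb E[\cdot\mid X,A]$.

**Assumption 1.** $\sum_k|\beta_{k,d}|<1$ for every $d\in\mathcal D$.

**Assumption 2.** $\mathbb E_g[\varepsilon]=0$.

Order statistics are 1-Lipschitz in the maximum norm, so $F_\beta$ is a contraction. Hence $y=F_\beta(y)+z$ has a unique solution $\Phi(z)$ for each $z$ (HHS, Proposition 1). The map $\Phi$ is a Lipschitz bijection of $\mathbb R^n$, and $\Phi(sz)=s\Phi(z)$ for $s\geq0$.

A value $\theta'$ satisfying Assumption 1 is observationally equivalent to $\theta$ if $\mathbb E_g[y-W\theta']=0$. This holds exactly when $\theta'-\theta$ lies in the kernel of
$$
Q=\mathbb E\big[\mathbb E_g[W]^\top\mathbb E_g[W]\big].
$$
The parameter space is open, so $\theta$ is identified if and only if $Q$ is nonsingular. Nonsingularity of $Q$ is the rank condition that HHS assume.

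### 2.2 The Quantile Specification

In applications, HHS replace the order statistics with $M\geq 2$ equally spaced sample quantiles, whose coefficients do not depend on degree. The $k$-th quantile interpolates linearly between ordered peer outcomes at position $1+(k-1)(d_i-1)/(M-1)$. This is a linear restriction on $\beta$, under which $B_d$ does not depend on $d$.

## 3 Identification

### 3.1 The Characterization

Let $H_h=\gamma_hI+\delta_hG$, so that $X\gamma+GX\delta=\sum_hH_hx^h$. One covariate, labeled first, plays a special role. We write $X_-$ for the others.

**Assumption 3.** For every $A\in\mathcal A$:

**a.** The support of $X$ given $A$ lies in no proper affine subspace of $\mathbb R^{n\times l}$.

**b.** $H_1$ is nonsingular.

Part b holds on every network if $|\delta_1|<|\gamma_1|$. In general it requires $(\gamma_1,\delta_1)\ne0$ and excludes finitely many ratios $\delta_1:\gamma_1$.

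**Assumption 4.** For every $A\in\mathcal A$, one of the following holds conditionally on $A$.

**a.** For almost every $X_-$, the conditional support of $x^1$ is $\mathbb R^n$, and $\mathbb E_g\|\varepsilon\|=o(\|x^1\|)$ as $\|x^1\|\to\infty$.

**b.** For almost every $X_-$, the conditional support of $x^1$ has nonempty interior. The error $\varepsilon$ is independent of $X$, and is the sum of a nondegenerate Gaussian vector and an independent random vector.

Part a allows heteroskedasticity and arbitrary dependence within a network. Part b allows the covariate to vary over an arbitrarily small range. In both cases the error distribution is unknown and the remaining covariates may be discrete.

The two obstructions to identification are as follows.

**Condition C (cancellation).** For every $A\in\mathcal A$, every $i$ and every $y\in\mathbb R^n$,
$$
\sum_{j\in N_i}\sum_{k=1}^{d_j}\Big(\beta_{k,d_j}\gamma+\frac{\delta}{d_j}\Big)\tilde y_{j,k}=0. \tag{2}
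$$

**Condition R (reflection).** Every $A\in\mathcal A$ is a disjoint union of complete groups, each with at least two members. The array $\beta$ is flat. The vectors
$$
q_d=\big(B_d\gamma+\delta,\;\; d\gamma+(d-1+B_d)\delta\big)\in\mathbb R^{2l},\qquad d\in\mathcal D,
$$
are all proportional.

Neither condition involves the equilibrium or the error distribution. By Lemma 1 in the Appendix, it is enough to check (2) on $y\in\{0,1\}^n$.

**Theorem 1.** *Suppose Assumptions 1–4 hold. Then $Q$ is nonsingular, and $\theta$ is identified, if and only if neither Condition C nor Condition R holds. If one of them holds, $\ker Q$ is spanned by a single vector $(b,c,e)$ in which $b$ is flat and has no zero entry. In every case, all contrasts $\beta_{k,d}-\beta_{k',d}$ are identified.*

*Proof.* See Appendix A.2. ∎

Under Condition C the null vector is $(\iota,0,-\gamma)$. Under Condition R it is given by (6) in the Appendix. Thus, however many order statistics enter the model, the only possible collinearity involves the mean peer outcome.

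Setting $y=\mathbf 1$ in (2) gives a simple check. Condition C fails if, for some individual, the vectors $B_{d_j}\gamma+\delta$ have a nonzero sum over her non-isolated friends $j$. In two leading cases this reduces the theorem to a short statement about the network.

**Corollary 1.** *Suppose Assumptions 1–4 hold. Suppose also that $\gamma$ and $\delta$ are linearly independent, or that $B_d\equiv B$ with $B\gamma+\delta\neq0$. Then $\theta$ fails to be identified if and only if either*

1. *$G^2=0$ for every $A\in\mathcal A$; or*
2. *all networks consist of complete groups of one common size, and $\beta$ is flat.*

*Proof.* See Appendix A.3. ∎

In these cases, one friend of a friend who is not a friend suffices, which confirms the informal argument of HHS. Such a person is not necessary, however. In complete groups of equal size, where the LiM model is not identified, any dependence on rank identifies all of $\theta$.

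Outside these cases, friends of friends are not sufficient. Let individual 1 name 2, 3 and 4. Let 2 name 5, let 3 name 6, and let 4 name 5 and 6. Individuals 5 and 6 name nobody. Take
$$
l=1,\quad\gamma=1,\quad\delta=-0.4,\quad\beta_{1,1}=0.5,\quad\beta_{1,2}=\beta_{2,2}=0.1.
$$
The matrices $I,G,G^2$ are linearly independent. Yet for $i=1$ the sum in (2) is $0.1y_5+0.1y_6-0.1(y_5+y_6)=0$, and for every other $i$ it is empty. So $\theta$ is not identified. HHS mention that cancellations might defeat their argument, and Condition C says exactly which ones do.

Two common restrictions remove both obstructions.

**Corollary 2.** *Suppose Assumptions 1–4 hold.*

**a.** *The model with the restriction $\delta_1=0$ is identified on every network.*

**b.** *The $M$-quantile model is identified whenever $\bar d\geq2M-1$.*

*Proof.* See Appendix A.3. ∎

For the three-quantile model, part b asks only that some individuals have at least five friends. It holds even when $\beta=0$ and $\delta=0$, a point at which the LiM model with contextual effects is not identified on any network.

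Assumption 3a excludes a constant regressor, but only for convenience. The proof in Appendix A.2 allows $\mathbb E_g[\varepsilon]$ to be any function of $A$. So, outside Conditions C and R, $\theta$ remains identified when intercepts or degree dummies are added.

### 3.2 Discrete Covariates and General Errors

An *error law* is a conditional distribution of $\varepsilon$ given $(X,A)$ that satisfies Assumption 2 and has finite second moments. We first show that Assumption 4 cannot simply be deleted, whatever the network.

**Proposition 1.** *Suppose $\bar d\geq3$, Assumption 1 holds, and $\beta_{k,d}=\beta_{d+1-k,d}$ for all $k,d$. For any distribution of $(X,A)$, there are a constant $K$ and an error law with $\|\varepsilon\|\le K(1+\|X\|)$ under which $\ker Q$ contains every $(b,0,0)$ such that*
$$
\sum_kb_{k,d}=\sum_kk\,b_{k,d}=0\quad\text{for all }d\in\mathcal D.
$$
*In particular, $Q$ is singular, and $\beta$ is observationally equivalent to the flat array $B_d/d$.*

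*Proof.* See Appendix A.4. ∎

Under mean independence alone, a linear-in-median model can therefore be indistinguishable from a LiM model. The proposition also shows that $o(\|x^1\|)$ in Assumption 4a cannot be weakened to $O(\|x^1\|)$. Such error laws are nevertheless exceptional, even when the covariates take few values.

**Assumption 5.** For every $A\in\mathcal A$, the support of $(x^1,X_-)$ given $A$ contains $S^n\times\{X_-^0\}$ for some $X_-^0$ and some $S\subset\mathbb R$. Either $|S|=3$, or $|S|=2$ and $H_1^{-1}(\mathbf 1-F_\beta(\mathbf 1))$ has no zero entry.

The extra requirement for binary covariates is mild. Up to the factor $1/\gamma_1$, each entry is a rational function of $\delta_1/\gamma_1$ that is positive at zero. For given $\beta$, it therefore excludes only finitely many ratios.

We measure the distance between error laws $\mathcal F$ and $\mathcal F'$ by $(\mathbb E[\mathsf W_1(\mathcal F,\mathcal F')^2])^{1/2}$, where $\mathsf W_1$ is the Wasserstein distance between the conditional distributions.

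**Theorem 2.** *Fix $\theta$ and a distribution of $(X,A)$ satisfying Assumptions 1, 3 and 5.*

**a.** *If Condition C or Condition R holds, $Q$ is singular under every error law.*

**b.** *There is an error law $\mathcal F^*$, not depending on $X$, with the following property. For every error law $\mathcal F$, the conclusions of Theorem 1 hold under $(1-s)\mathcal F+s\mathcal F^*$ for all but finitely many $s\in[0,1]$.*

**c.** *The conclusions of Theorem 1 hold on an open and dense set of error laws. The same is true within the class of error laws that do not depend on $X$.*

*Proof.* See Appendix A.5. ∎

### 3.3 Network Fixed Effects

To allow for fixed effects, we absorb them into $\varepsilon$. In this subsection, an error law need only satisfy $\mathbb E_g[\varepsilon]=\alpha(X,A)\mathbf 1$ for some unknown function $\alpha$. With $J=I-\mathbf 1\mathbf 1^\top/n$, the rank condition becomes nonsingularity of
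$$
Q^J=\mathbb E\big[\mathbb E_g[W]^\top J\,\mathbb E_g[W]\big].
$$

**Assumption 6.** No $A\in\mathcal A$ has exactly one isolated member. If $A\neq0$, then for each $k$ there is a non-isolated $i\neq k$ for whom $k$ is neither a friend nor a friend of a friend.

This assumption can be checked in the data. Networks that violate it can be discarded, provided every degree still occurs.

**Proposition 2.** *Suppose Assumptions 1, 3 and 6 hold.*

**a.** *Suppose neither Condition C nor Condition R holds. Then $Q^J$ is nonsingular if Assumption 4a holds in every network. Under Assumption 5, it is nonsingular for an open and dense set of error laws.*

**b.** *If one of the two conditions holds and nobody is isolated, $Q^J$ is singular under every error law.*

*Proof.* See Appendix A.6. ∎

## 4 Conclusion

Under the assumptions above, the rank-dependent model loses at most one dimension of identification, as the LiM model does, and the differences between rank effects are never lost. The two exceptional cases can be read directly from the network and the parameters.

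Three questions remain open. Our results concern the full conditional moment restriction, so they do not certify the relevance or strength of a particular list of instruments. They do not cover the case where every $H_h$ is singular. With fixed effects, we have not classified the networks that violate Assumption 6, and our converse requires that nobody be isolated.

# APPENDIX

## A Proofs

### A.1 Preliminary Lemmas

For nonempty $T\subset\{1,\dots,n\}$, let $m_T(y)=\min_{j\in T}y_j$, and let $\mathbf 1_T$ be the indicator vector of $T$.

**Lemma 1.** *The functions $m_T$ are linearly independent on $\{0,1\}^n$. For each $d$ there is a linear bijection $(b_{k,d})_{k\le d}\mapsto(\hat b_{r,d})_{r\le d}$ such that*
$$
F_b(y)_i=\sum_{\emptyset\ne T\subset N_i}\hat b_{|T|,d_i}\,m_T(y).
$$
*The array $b$ is flat at degree $d$ if and only if $\hat b_{r,d}=0$ for all $r\geq2$.*

*Proof.* Given a nontrivial linear combination, choose an inclusion-minimal $T$ with a nonzero coefficient. The value of the combination at $\mathbf 1_T$ is that coefficient, which proves independence.

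Next, counting subsets by their lowest-ranked member gives
$$
\sum_{T\subset N_i,\,|T|=r}m_T(y)=\sum_{k}\binom{d_i-k}{r-1}\tilde y_{i,k}.
$$
The coefficient is one at $k=d_i-r+1$ and zero for larger $k$, so this system is triangular and invertible. For $r=1$ all coefficients equal one, which gives the last claim. ∎

**Lemma 2.** *Suppose $GVG=UG+cI$, where $U$ and $V$ are diagonal and $c\in\mathbb R$.*

**a.** *If $c=0$, then $UG=0$.*

**b.** *If $c\neq0$, then $G$ is nonsingular and the network is a disjoint union of complete groups, each with at least two members.*

*Proof.* **a.** By induction, $G(VG)^k=U^kG$ for all $k\ge0$. Hence $G\,p(VG)=p(U)G$ for every polynomial $p$.

Let $\lambda\neq0$ be a diagonal entry of $U$. Choose $p$ so that $P=p(U)$ is the coordinate projection onto $\{i:U_{ii}=\lambda\}$. Multiplying $GVG=UG$ by $P$ on the left and by $p(VG)$ on the right gives
$$
PGV\,PG=\lambda PG.
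$$
So $\Pi=PGV/\lambda$ satisfies $\Pi PG=PG$, and therefore $\Pi^2=\Pi$. The diagonal of $\Pi$ is zero because there are no self-links. An idempotent matrix with zero trace is zero, so $PG=0$. This holds for every nonzero diagonal entry $\lambda$, so $UG=0$.

**b.** Rescale so that $c=1$. Then $(GV-U)G=I$, so also $G(GV-U)=I$. Entry by entry,
$$
(G^2)_{ij}V_{jj}=g_{ij}U_{jj}+1\{i=j\}.
$$
We use this in three ways.

- For $i=j$, it shows that $V_{jj}\neq0$ and that $j$ has a reciprocated link.
- For $i\ne j$ with $g_{ij}=0$, it gives $(G^2)_{ij}=0$. So the network is transitive: $i\to k\to j$ and $i\neq j$ imply $i\to j$.
- For $i\to j$, it gives $\sum_{k\in N_i}g_{kj}=U_{jj}/V_{jj}$. So this sum is the same for every $i$ who names $j$.

Suppose $i\to j$ but not $j\to i$. Let $j'$ have a reciprocated link with $j$. Then $j'\ne i$, and $i\to j'$ by transitivity. Also $i\notin N_{j'}$, since otherwise $j\to j'\to i$ would give $j\to i$. Transitivity now yields $N_{j'}\cup\{j'\}\subset N_i$, so
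$$
\sum_{k\in N_i}g_{kj}\;\geq\;g_{j'j}+\sum_{k\in N_{j'}}g_{kj}\;>\;\sum_{k\in N_{j'}}g_{kj}.
$$
This is a contradiction, because both $i$ and $j'$ name $j$. The network is therefore symmetric and transitive, and nobody is isolated. ∎

**Lemma 3.** *In a given network, suppose $GF_v(y)=F_u(y)+cy$ for all $y\in\mathbb R^n$.*

**a.** *If $c=0$, then $u$ vanishes at every degree present in the network.*

**b.** *If $c\neq0$, the conclusion of Lemma 2b holds, and $u$ and $v$ are flat at every degree present.*

*Proof.* Set $\hat u_{r,d}=\hat v_{r,d}=0$ for $r>d$. By Lemma 1 we may equate the coefficients of $m_T$ in row $i$. For $|T|=r$,
$$
\sum_jg_{ij}\,\hat v_{r,d_j}1\{T\subset N_j\}=\hat u_{r,d_i}1\{T\subset N_i\}+c\,1\{T=\{i\}\}.
$$
Fix $k$ and sum over all $T$ of size $r$ that contain $k$. The number of these that lie in $N_j$ is $r\binom{d_j}{r}g_{jk}$. Thus
$$
GV_rG=U_rG+c\,1\{r=1\}I,
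$$
where $V_r$ and $U_r$ are diagonal with entries $r\binom{d_j}{r}\hat v_{r,d_j}$ and $r\binom{d_j}{r}\hat u_{r,d_j}$.

Lemma 2a gives $U_rG=0$ for $r\geq2$, and also for $r=1$ if $c=0$. For these $r$, we have $\hat u_{r,d}=0$ at every degree present. This proves part a, and it shows that $u$ is flat in part b.

If $c\neq0$, Lemma 2b applies with $r=1$. Then $G$ is nonsingular, so $GV_rG=0$ forces $V_r=0$ for $r\geq2$. Hence $v$ is flat. ∎

### A.2 Proof for Theorem 1

Write a direction in the parameter space as $t=(b,c,e)$. Let $C_h=c_hI+e_hG$ and $\phi_b=F_b\circ\Phi$. The map $\phi_b$ is Lipschitz and positively homogeneous, and
$$
Wt=\psi_t(X,\varepsilon):=\phi_b\Big(\sum_hH_hx^h+\varepsilon\Big)+\sum_hC_hx^h. \tag{3}
$$

As in the reduced form of HHS, the model is linear once the ordering of outcomes is fixed. Let $\mathbb B_b$ be the matrix with $F_b(y)=\mathbb B_by$ whenever $y_1<\dots<y_n$. Its diagonal is zero, and its $i$-th row contains all the $b_{k,d_i}$. On the nonempty open cone where $\Phi(z)$ is ordered in this way, $\phi_b(z)=L_bz$, with $L_b=\mathbb B_b(I-\mathbb B_\beta)^{-1}$.

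Define the subspaces
$$
\mathcal K_1=\{t:\ L_bH_h+C_h=0\text{ for all }h\text{ and all }A\in\mathcal A\},
$$
$$
\mathcal K_0=\{t\in\mathcal K_1:\ \phi_b\text{ is linear for all }A\in\mathcal A\}.
$$
If $\phi_b$ is linear, it equals $L_b$. For $t\in\mathcal K_0$, equation (3) therefore gives $Wt=L_b\varepsilon$. Hence
$$
\mathcal K_0\subset\ker Q\quad\text{under every error law.} \tag{4}
$$
We first compute $\mathcal K_0$, using only Assumptions 1 and 3b. We then show that (4) is an equality.

**Lemma 4.** *If $t\in\mathcal K_1$ and $\gamma_1e_1-\delta_1c_1=0$, then $t=0$. In particular, $\dim\mathcal K_1\le1$.*

*Proof.* Since $(\gamma_1,\delta_1)\neq0$, we have $C_1=aH_1$ for a scalar $a$. Then $L_b=-aI$, so $\mathbb B_b=-a(I-\mathbb B_\beta)$. Comparing diagonals gives $a=0$. So $\mathbb B_b=0$ in every network, and $b=0$. It follows that every $C_h$ is zero. Since $G\neq0$ in some network, $c=e=0$. ∎

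**Lemma 5.** *$\mathcal K_0\neq\{0\}$ if and only if Condition C or Condition R holds. In any nonzero element of $\mathcal K_0$, the array $b$ is flat and has no zero entry.*

*Proof.* We claim that $t\in\mathcal K_0$ if and only if
$$
H_hF_b(y)+C_h\big(y-F_\beta(y)\big)=0\quad\text{for all }y,\ h\text{ and }A.
$$
With $z=y-F_\beta(y)$, this reads $H_h\phi_b(z)+C_hz=0$ for all $z$. Both this identity and membership in $\mathcal K_0$ imply $\phi_b=-C_1H_1^{-1}$. That matrix commutes with every $H_h$, which proves the claim.

Expanding $H_h$ and $C_h$, the identity becomes
$$
GF_{v_h}(y)=F_{u_h}(y)+c_hy,\qquad v_h=e_h\beta-\delta_hb,\quad u_h=\gamma_hb-c_h\beta+e_h\iota. \tag{5}
$$
Let $t\in\mathcal K_0$ be nonzero. By Lemma 4, $\gamma_1e_1-\delta_1c_1\neq0$.

**Case 1: $c=0$.** Then $\gamma_1e_1\neq0$. Applying Lemma 3a in every network gives $\gamma_hb+e_h\iota=0$ for all $h$. So $t$ is a nonzero multiple of $(\iota,0,-\gamma)$. For this vector, (5) says that $GF_{\gamma_h\beta+\delta_h\iota}\equiv0$ for all $h$, which is Condition C. Conversely, under Condition C this vector satisfies (5).

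**Case 2: $c\neq0$.** By Lemma 3b, every network is a union of complete groups and $G$ is nonsingular. The arrays $u_1$ and $v_1$ are flat. If $c_1\neq0$, this is Lemma 3b. If $c_1=0$, Lemma 3a gives $u_1=0$, and then $v_1=0$ because $G$ is nonsingular.

Thus $\gamma_1b-c_1\beta$ and $e_1\beta-\delta_1b$ are flat. Since $\gamma_1e_1-\delta_1c_1\neq0$, both $b$ and $\beta$ are flat.

Write $b_{k,d}=\bar b_d/d$. In a complete group with $d+1$ members, $dG^2=I+(d-1)G$, and $I$ and $G$ are linearly independent. So (5) is equivalent to
$$
dc-B_de=-\bar b_d\delta,\qquad(d-1+B_d)c-e=\bar b_d\gamma .
$$
This system in $(c,e)$ has determinant $-(1-B_d)(d+B_d)\neq0$. Its solution is
$$
(c,e)=-\frac{\bar b_d}{(1-B_d)(d+B_d)}\,q_d,\qquad d\in\mathcal D. \tag{6}
$$
Since $c\neq0$, every $\bar b_d$ is nonzero and the $q_d$ are proportional. So Condition R holds.

Conversely, suppose Condition R holds. The map $(\gamma_1,\delta_1)\mapsto(B_d\gamma_1+\delta_1,\ d\gamma_1+(d-1+B_d)\delta_1)$ has the same nonzero determinant, so each $q_d$ is nonzero. Hence (6) has a nonzero solution, and that solution satisfies (5). ∎

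**Lemma 6.** *Fix $A$ and a matrix $P$ with $n$ columns. Suppose Assumptions 1 and 4 hold and $P\,\mathbb E_g[W]t$ is almost surely constant given $A$. Then $P[\phi_b(H_1x)+C_1x]=0$ for all $x\in\mathbb R^n$.*

*Proof.* Let $\chi(x)=P[\phi_b(H_1x)+C_1x]$. Fix a value of $X_-$ at which Assumption 4 applies and $P\,\mathbb E_g[W]t$ is constant for almost every $x^1$. We first show that this constancy holds on a dense subset of $\mathbb R^n$.

Under Assumption 4a, this follows from full support. Under Assumption 4b, the map $z\mapsto\mathbb E[\phi_b(z+\varepsilon)\mid A]$ is the convolution of a Lipschitz function with a Gaussian density, so it is real analytic. By (3), $P\,\mathbb E_g[W]t$ is then the restriction of an analytic function of $x^1$. That function is constant on a set with nonempty interior, so it is constant on $\mathbb R^n$.

On the dense set, (3) and the Lipschitz property give
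$$
\|\chi(x^1)\|\le K(1+\mathbb E_g\|\varepsilon\|)=o(\|x^1\|)
$$
for some constant $K$. Under Assumption 4b, $\mathbb E_g\|\varepsilon\|$ is simply a constant here. Given $x\neq0$ and $s>0$, choose $x_s$ in the dense set with $\|x_s-sx\|\le1$. Since $\chi$ is Lipschitz and positively homogeneous,
$$
\chi(x)=\frac{\chi(sx)}s=\frac{\chi(x_s)+O(1)}s\to0\quad\text{as }s\to\infty.\qquad∎
$$

To finish the proof, suppose that $\mathbb E_g[\varepsilon]$ and $\mathbb E_g[W]t$ are functions of $A$ alone. This covers every $t\in\ker Q$ under Assumption 2. Lemma 6 with $P=I$, together with Assumption 3b, shows that $\phi_b$ is linear. Therefore
$$
\mathbb E_g[W]t=\sum_h(L_bH_h+C_h)x^h+L_b\,\mathbb E_g[\varepsilon].
$$
By Assumption 3a, every matrix $L_bH_h+C_h$ is zero, so $t\in\mathcal K_0$. With (4), this gives $\ker Q=\mathcal K_0$. Lemmas 4 and 5 now give the first two claims of the theorem. The last claim follows because adding a flat array to $\beta$ changes no contrast. ∎

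### A.3 Proofs for Corollaries 1 and 2

*Corollary 1.* If $G^2=0$ in every network, all sums in (2) are empty and Condition C holds. Otherwise some individual has a non-isolated friend. For her, the left side of (2) at $y=\mathbf 1$ is a nonempty sum of vectors $B_{d_j}\gamma+\delta$. This sum is nonzero under either hypothesis, so Condition C fails.

Next consider complete groups and flat $\beta$. If there is one group size, Condition R holds trivially. Suppose instead that $q_d=\tau q_{d'}$ for some $d\ne d'$. Under either hypothesis, the first blocks force $\tau=1$. If $\gamma$ and $\delta$ are linearly independent, the second blocks then give $d=d'$, a contradiction. If $B_d\equiv B$, they give $\gamma+\delta=0$. Then $H_1\mathbf 1=0$, contradicting Assumption 3b. ∎

*Corollary 2.* The difference $t$ between two observationally equivalent values lies in $\mathcal K_0$. In part a, $\delta_1=e_1=0$, so $t=0$ by Lemma 4.

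In part b, each extreme quantile uses one rank and each interior quantile uses at most two. At degree $\bar d\geq2M-1$, some rank is therefore unused. So $b$ has a zero entry, and $t=0$ by Lemma 5. Finally, $\beta$ determines the quantile coefficients. At degree $\bar d$, the lowest rank used by the $k$-th quantile is strictly increasing in $k$, so the $M$ weight vectors are linearly independent. ∎

### A.4 Proof for Proposition 1

Fix $A$. We construct the distribution of $y$ given $X$ and then define $\varepsilon=y-W\theta$.

Let $\xi$ be uniform on $[-1,1]^n$. Let $\zeta(\xi)$ be the vector with entries $m_T(\xi)-\mathbb E[m_T(\xi)]$, and let $\Sigma$ be its covariance matrix. A combination of the $m_T$ that is constant on the cube is zero there, because it vanishes at the origin. By Lemma 1, $\Sigma$ is nonsingular.

For $a\in\mathbb R^n$, let $\bar a$ have entries $\bar a_T=|T|^{-1}\sum_{j\in T}a_j$. There is a $\tau>0$ such that, for $\|a\|\le\tau$, the function $1+\zeta(\xi)^\top\Sigma^{-1}\bar a$ is a probability density relative to the uniform law. Under this density, the mean of each $m_T(\xi)$ rises by $\bar a_T$.

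The average of $\bar a_T$ over subsets of $N_i$ of any given size is $(Ga)_i$. Using Lemma 1 and the means of uniform order statistics, we obtain
$$
\mathbb E_a[\xi]=a,\qquad\mathbb E_a[F_b(\xi)_i]=\sum_kb_{k,d_i}\Big(\frac{2k}{d_i+1}-1+(Ga)_i\Big). \tag{7}
$$

Let $\Lambda=\operatorname{diag}(B_{d_i})$, with $B_0=0$, and set
$$
\nu=(I-\Lambda G)^{-1}(X\gamma+GX\delta),\qquad\varrho=1+\|\nu\|/\tau.
$$
Given $X$, let $y=\varrho\xi$, where $\xi$ has the density with $a=\nu/\varrho$. By (7) and the symmetry of $\beta$, we have $\mathbb E_g[y]=\nu$ and $\mathbb E_g[F_\beta(y)]=\Lambda G\nu$. Hence $\mathbb E_g[\varepsilon]=0$. Since $\xi$ is bounded, $\|\varepsilon\|\le K(1+\|X\|)$.

For every $b$ in the statement, (7) gives $\mathbb E_g[F_b(y)]=0$. Nonzero arrays of this kind exist because $\bar d\geq3$. The array $\beta_{k,d}-B_d/d$ is of this kind, because it is symmetric and sums to zero. Finally, the flat array $B_d/d$ satisfies Assumption 1. ∎

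### A.5 Proof for Theorem 2

Part a follows from (4) and Lemma 5. For the other parts, we need to know that a finite grid can detect nonlinearity.

**Lemma 7.** *Suppose Assumptions 1, 3b and 5 hold. Fix $A$ and a matrix $P$. Suppose that for every $w\in\mathbb R^n$, the map $x\mapsto P\phi_b(H_1x+w)$ agrees on $S^n$ with an affine map. Then $P\phi_b$ is linear.*

*Proof.* Let $f(x)=P\phi_b(H_1x)$. Since $H_1$ is onto and $f$ is positively homogeneous, $f$ agrees with an affine map on each set $x+\tau S^n$ with $x\in\mathbb R^n$ and $\tau>0$.

Suppose $|S|=3$. Then there is a fixed $\lambda\in(0,1)$ such that
$$
f\big(x+\lambda s\mathbf 1_{\{j\}}\big)=(1-\lambda)f(x)+\lambda f\big(x+s\mathbf 1_{\{j\}}\big)
$$
for all $x$, $j$ and $s>0$. By repeated subdivision and continuity, $f$ is affine on every line parallel to a coordinate axis. Since $f$ is Lipschitz, its slopes on parallel lines are equal. As $f(0)=0$, it is linear.

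Suppose $|S|=2$. Then the mixed second difference of $f$ vanishes on every square parallel to two coordinate axes. By tiling and continuity, it vanishes on every such rectangle. Hence $f(x)=\sum_jf(x_j\mathbf 1_{\{j\}})$, and by homogeneity $f$ is linear on each orthant.

By Assumption 5, $H_1^{-1}(\mathbf 1-F_\beta(\mathbf 1))$ lies in the interior of an orthant. So for some matrix $L$,
$$
PF_b(y)=L\big(y-F_\beta(y)\big)\quad\text{for all }y\text{ near }\mathbf 1.
$$
For $s>0$ we have $F_b(\mathbf 1+sy)=F_b(\mathbf 1)+sF_b(y)$, and likewise for $F_\beta$. The identity therefore extends to all $y$, which means $P\phi_b=L$. ∎

For each $A$, choose a finite subset $\mathcal X_A$ of the support of $X$ that contains $S^n\times\{X_-^0\}$ and affinely spans $\mathbb R^{n\times l}$. Fix a base point $X_A\in\mathcal X_A$.

Let $\mu=(\mu_A)_{A\in\mathcal A}$ be a family of finitely supported probability measures, not necessarily centered. Define a linear map $\Gamma(\mu)$ by
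$$
\Gamma(\mu)t=\Big(\int\big[\psi_t(X,\varepsilon)-\psi_t(X_A,\varepsilon)\big]\,d\mu_A(\varepsilon)\Big)_{A\in\mathcal A,\;X\in\mathcal X_A}.
$$
The matrix $\Gamma(\mu)$ is affine in $\mu$. Its entries are bounded uniformly in $\mu$, by the Lipschitz property. Its kernel always contains $\mathcal K_0$. Let $p=\dim\theta$ and $r=p-\dim\mathcal K_0$. We look for a centered $\mu$ such that $\Gamma(\mu)$ has rank $r$.

**Step 1: fixing the ordering.** Let $y^0=(1,2,\dots,n)^\top$, and let $\mu^0_A$ be the point mass at $\varrho(y^0-F_\beta(y^0))$. For large $\varrho$, the equilibrium satisfies $y_1<\dots<y_n$ at every $X\in\mathcal X_A$. Then, for each $A$, the vector $\Gamma(\mu^0)t$ is the restriction of an affine function of $X$ with slope matrices $L_bH_h+C_h$. Hence $\ker\Gamma(\mu^0)=\mathcal K_1$. If $\mathcal K_1=\mathcal K_0$, take $\mu=\mu^0$ and go to Step 3.

**Step 2: removing the last direction.** Otherwise, Lemma 4 implies that $\mathcal K_0=\{0\}$ and that $\mathcal K_1$ is spanned by one vector $t^1=(b,c,e)$. In some network, $\phi_b$ is not linear. By Lemma 7, there is a family of point masses $\mu^1$ such that, in that network, $\Gamma(\mu^1)t^1$ is not the restriction of an affine function.

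Complete $t^1$ to a basis $t^1,\dots,t^p$. The vectors
$$
\Gamma(\mu^1)t^1,\ \Gamma(\mu^0)t^2,\ \dots,\ \Gamma(\mu^0)t^p
$$
are linearly independent, because the last $p-1$ are independent and affine while the first is not affine. With $\mu^s=(1-s)\mu^0+s\mu^1$, they are the limits as $s\downarrow0$ of
$$
s^{-1}\Gamma(\mu^s)t^1,\ \Gamma(\mu^s)t^2,\ \dots,\ \Gamma(\mu^s)t^p.
$$
So $\Gamma(\mu^s)$ has rank $p=r$ for small $s>0$. Take $\mu=\mu^s$.

**Step 3: centering.** Let $\bar\mu_A$ be the mean of $\mu_A$. Let $\mu^*_A$ put weight $1-\eta$ on $\mu_A$ and weight $\eta$ on the point $-(1-\eta)\bar\mu_A/\eta$. This measure has mean zero. By uniform boundedness, $\Gamma(\mu^*)=\Gamma(\mu)+O(\eta)$, so $\Gamma(\mu^*)$ has rank $r$ for small $\eta>0$.

Let $\mathcal F^*$ be the error law $\mu^*$. Under it, $\mathbb E_g[W]t$ is continuous in $X$. If $t\in\ker Q$, this function therefore vanishes on every $\mathcal X_A$, and $t\in\ker\Gamma(\mu^*)=\mathcal K_0$. So $Q$ has rank $r$ under $\mathcal F^*$.

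**Step 4: genericity.** By (4), $Q$ never has rank above $r$. When its rank equals $r$, we have $\ker Q=\mathcal K_0$, and Lemmas 4 and 5 give the conclusions of Theorem 1.

Under $(1-s)\mathcal F+s\mathcal F^*$, the entries of $Q$ are polynomials in $s$. Some $r\times r$ minor is nonzero at $s=1$, so it has finitely many zeros. This proves part b.

Letting $s\downarrow0$ gives density in both classes of error laws. Since $W$ is Lipschitz in $\varepsilon$, the matrix $Q$ is continuous in the error law. The set where its rank is at least $r$ is therefore open. This proves part c. ∎

### A.6 Proof for Proposition 2

Let $\mathcal E=\operatorname{span}(\mathbf 1,G\mathbf 1)$. Every vector in $\mathcal E$ is constant on the class of isolated individuals and on the class of non-isolated individuals. We use the following observation.

> If $\Psi:\mathbb R^n\to\mathcal E$ satisfies $\Psi(0)=0$, and each $\Psi_i$ depends only on coordinates within two steps of $i$, then $\Psi\equiv0$.

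Indeed, by Assumption 6, each nonempty class contains, for every $k$, a member who cannot reach $k$ within two steps. The common value of $\Psi$ on that class therefore depends on no coordinate.

Given $t$, put $L=-C_1H_1^{-1}$. The observation has two consequences.

**(i)** If $J\phi_b=JL$, then $\phi_b=L$. To see this, note that $F_b(y)-L(y-F_\beta(y))$ is always a multiple of $\mathbf 1$. Multiplying by $H_1$ shows that $\Psi(y)=H_1F_b(y)+C_1(y-F_\beta(y))$ takes values in $\mathcal E$, so it vanishes. The same argument, with $\mathbb B_b,\mathbb B_\beta$ in place of $F_b,F_\beta$, shows that $JL_b=JL$ implies $L_b=L$.

**(ii)** If the range of $LH_h+C_h$ lies in $\operatorname{span}(\mathbf 1,L\mathbf 1)$, then $LH_h+C_h=0$. Indeed, $H_1(LH_h+C_h)=H_1C_h-C_1H_h$ is a polynomial of degree at most two in $G$, and its range lies in $\mathcal E$.

**Part a.** Here $\mathcal K_0=\{0\}$, by Lemma 5. Suppose Assumption 4a holds and $t\in\ker Q^J$. Lemma 6 with $P=J$, followed by (i), gives $\phi_b=L$. Then
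$$
\mathbb E_g[W]t=\sum_h(LH_h+C_h)x^h+\alpha(X,A)L\mathbf 1
$$
is almost surely a multiple of $\mathbf 1$. By Assumption 3a and (ii), every $LH_h+C_h$ is zero. Thus $t\in\mathcal K_0$, so $t=0$.

Under Assumption 5, repeat Appendix A.5 with $J\psi_t$ in place of $\psi_t$. In Step 1, the kernel becomes $\{t:J(L_bH_h+C_h)=0\text{ for all }h,A\}$, which equals $\mathcal K_1$ by (i) and (ii). In Step 2, suppose $J\phi_b$ were linear in every network. Then $J\phi_b=JL_b=JL$, and (i) would give $t^1\in\mathcal K_0$, a contradiction. So Lemma 7 with $P=J$ supplies $\mu^1$. Steps 3 and 4 then apply to $Q^J$ with $r=p$, because mixtures preserve the condition $\mathbb E_g[\varepsilon]\in\operatorname{span}(\mathbf 1)$.

**Part b.** Take a nonzero $t\in\mathcal K_0$. Then $\mathbb E_g[W]t=\alpha(X,A)L\mathbf 1$. If nobody is isolated, $G\mathbf 1=\mathbf 1$, so $L\mathbf 1$ is a multiple of $\mathbf 1$. Hence $t\in\ker Q^J$. ∎
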